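\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\st}{\operatorname{st}}

\begin{document}
\title{Sparse Fast Fourier Transform with Cost Independent of the Signal Length: Lower Bounds and the Necessity of Downsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal of length $N$ with $K$ non-zero frequencies is determined by $2K$ samples. A central aim of sparse Fourier algorithms is a running time that likewise depends on $K$ alone. The algorithms known to reach this aim for general $K$ assume a random support and convenient divisors of $N$.

In this paper, we determine when the aim can be reached by algorithms that use arithmetic, comparisons, radicals, exponentials and logarithms, with arbitrary constants and adaptively chosen samples, before rounding to a frequency. For worst-case signals it can be reached if and only if $K\le4$. For random supports and $K\ge5$, it can be reached at every confidence level if and only if the lengths have divisors that permit downsampling. In particular, no such algorithm costs $O(K\log K)$, or any other function of $K$, for prime $N$.

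For algebraic algorithms, which use the logarithm only to read off the answer, we also find the rate. With fixed $K\ge5$ and $O(K)$ samples, the worst-case cost is $\Theta(\log\log N)$ for every $N$. On random supports it is $\Theta(\min\{\log p,\log\log N\})$, where $p\ge2K^2$ is the least prime factor of $N$. If $N$ is a power of two and no rounding is used, the worst-case cost is $\Omega(K\log\log N)$ for $5\le K\le(\log N)^{1/5}$.
\end{abstract}

\begin{IEEEkeywords}
Abel--Ruffini Theorem, Downsampling, Lower Bounds, Prony's Method, Sparse FFT.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background and Related Work}
\IEEEPARstart{T}{he} fast Fourier transform (FFT) evaluates the discrete Fourier transform (DFT) of a signal of length $N$ in $O(N\log N)$ operations. A signal is called $K$-sparse if at most $K$ of its frequencies are non-zero. Its transform has size $K$, so one may hope that $N$ disappears from the cost and that $O(K\log K)$ operations suffice.

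Hassanieh {\em et al.} \cite{HIKP} use permutation and filtering to transform $K$-sparse signals with polynomially bounded amplitudes in time $O(K\log N)$. The support may be arbitrary.

Ghazi {\em et al.} \cite{Ghazi} assume a random support. They split the spectrum by aliasing and apply Prony's method to each part, using $O(K)$ samples and $O(K\log K+K(\log\log N)^{O(1)})$ operations. The second term pays for numerical root finding. Prony-type methods are also quoted as costing $O(K^3)$ independently of $N$ (see, {\em e.g.}, \cite{Plonka}), but that count leaves out the accuracy to which the roots are needed.

Pawar and Ramchandran \cite{FFAST} reach $O(K\log K)$ for random supports when $N$ has suitable co-prime factors.

Hsieh, Lu and Pei \cite{Hsieh} make the removal of $N$ an explicit design goal. Their algorithm, sFFT-DT, downsamples the signal and resolves each collision of at most four frequencies by radicals. It recovers most of a random spectrum in $O(K\log K)$ operations. It stops at four because the general quintic has no solution by radicals. This leaves open whether five frequencies are an obstacle to one decoder or to the problem itself.

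The lower bounds known to us do not address this question. They count samples of noisy signals \cite{HIKP}, or they are conditional \cite{HIKP,Bringmann}. The usual condition is that a dense DFT needs order $N\log N$ operations, and a recent preprint shows that this fails in exact arithmetic with unrestricted constants \cite{OpenAI}.

The closest results concern polynomial roots. Renegar \cite{Renegar} proves that approximating a root to accuracy $\varepsilon$ takes $\Theta(\log\log\frac1\varepsilon)$ rational operations in each fixed degree at least two. Radicals defeat his lower bound up to degree four. Arnold's proof of the Abel--Ruffini theorem \cite{Alekseev} and Khovanskii's extension of it \cite{Khovanskii} exclude exact elementary formulas from degree five on. None of these results applies to the sparse DFT. For each $N$ there are finitely many supports, the roots are roots of unity, and approximations suffice. Moreover, one sample provides a power sum of degree up to $N$ at unit cost. This freedom matters: with it, five random frequencies can be found at bounded cost when $N$ is a power of two.

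Table \ref{tab} compares the earlier bounds with ours.

\begin{table}[t]
\centering\footnotesize
\caption{Cost of transforming $K$-sparse signals. The lower bounds are for algebraic algorithms. In the rows marked $*$, $K\ge5$ is fixed.}
\label{tab}
\begin{tabular}{|l||l|l|l|l|}
\hline
 & Length & Support & Samples & Cost\\ \hline\hline
\cite{HIKP} & $2^n$ & worst case & $O(K\log N)$ & $O(K\log N)$\\ \hline
\cite{Ghazi} & $2^n$ & random & $O(K)$ & $O(K\log K+K(\log\log N)^{O(1)})$\\ \hline
\cite{FFAST} & co-prime factors & random & $O(K)$ & $O(K\log K)$\\ \hline
\cite{Hsieh} & a divisor $\Theta(K)$ & random & $O(K)$ & $O(K\log K)$, most frequencies\\ \hline\hline
Thms. \ref{thm:random}, \ref{thm:upper} $*$ & least prime $p\ge2K^2$ & random & $O(K)$ & $\Theta(\min\{\log p,\log\log N\})$\\ \hline
Thms. \ref{thm:worst}, \ref{thm:upper} $*$ & any & worst case & $O(K)$ & $\Theta(\log\log N)$\\ \hline
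Thm. \ref{thm:worst} $*$ & any & worst case & any & $\Omega(\sqrt{\log\log N})$\\ \hline
Thm. \ref{thm:sum} & $2^n$, $n\ge K^5$ & worst case & any & $\Omega(K\log\log N)$, no rounding\\ \hline
Thm. \ref{thm:ideal} & $2^n$ & random & $O(K)$ & $O(K\log K)$, all frequencies\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
We prove that the limit of four in \cite{Hsieh} belongs to the problem. No closed-form algorithm of bounded cost finds even one frequency of every $5$-sparse signal once $N$ is large (Theorem \ref{thm:elem}). For prime $N$ this remains true for random supports. A free solver for polynomials of degree $a\ge5$ only moves the limit from four to $a$. The hard signals are noiseless sums of unit-amplitude tones, and the bounds hold for randomized algorithms with any constant success probability.

We then characterize the lengths for which random supports can be transformed at a cost independent of $N$ (Theorem \ref{thm:char}). They are exactly the lengths for which downsampling already does so. Thus neither of the two assumptions of sFFT-DT, random support and divisibility, can be dropped.

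For algebraic algorithms we obtain the rates in Table \ref{tab}. They show that a doubly logarithmic dependence on $N$, as in \cite{Ghazi}, is unavoidable for worst-case signals and for prime lengths. For random supports and $N=2^n$ we remove it (Theorem \ref{thm:ideal}).

The lower bounds are the main results, and the matching algorithms are assembled from known tools. The bounds assume no conjecture, but they do depend on the model of computation. Sec. \ref{sec:model} states what it includes and excludes.

\subsection{Organization of This Paper}
Sec. \ref{sec:alg} proves the lower bounds for algebraic algorithms. Sec. \ref{sec:elem} adds exponentials and logarithms. Sec. \ref{sec:upper} gives the matching algorithms and the characterization, and Sec. \ref{sec:concl} concludes.

\section{Lower Bounds for Algebraic Algorithms}\label{sec:alg}
The argument has three steps.
\begin{itemize}
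\item[1.] Show that the sample positions usually cannot exploit the discreteness of the frequencies.
\item[2.] Permute the frequencies along a continuous path, to show that a computed number cannot be much closer to one of them than to the others.
\item[3.] Sum over the branches of the algorithm.
\end{itemize}
We write $e(\theta)=e^{2\pi i\theta}$ and $x[t]=\sum_{f\in\Z_N}\hat x[f]e(ft/N)$. The \emph{nodes} of $x$ are the numbers $e(f/N)$ with $\hat x[f]\ne0$. The distance from $\theta\in\R$ to $\Z$ is $\|\theta\|$, and $\log$ has base two.

\subsection{Problem Formulation}\label{sec:model}
\begin{definition}
An \emph{$a$-program} of length $T$ is a list of $T$ steps, each producing a complex value in one of four ways:
\begin{enumerate}
\item load a complex constant, or a sample $x[t]$ at a fixed position $t$;
\item add, subtract, multiply, divide or conjugate earlier values;
\item take a root of a monic polynomial of degree at most $a$ whose other coefficients are earlier values;
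\item for an earlier value $y$, take the principal logarithm $\ln y$, or take $\exp y$ provided $|\operatorname{Im}y|\le\pi$.
\end{enumerate}
Such a program is called \emph{elementary}. It is \emph{algebraic} if it has no step of the last kind. An \emph{execution} on $x$ is any choice of roots for which all steps are defined.
\end{definition}

\begin{definition}
An \emph{$a$-algorithm} for length $N$ is a family of $L$ $a$-programs, called \emph{paths}, with an arbitrary rule that selects for each signal a path and an execution of it. It has \emph{cost} $T$ if $L\le2^T$ and no path is longer than $T$. It uses $m$ samples if no path reads more. It \emph{$\varepsilon$-locates} $x$ if some value of the selected execution is within $\varepsilon$ of a node, and it \emph{locates} $x$ if this holds with $\varepsilon=2\pi/N$. It is \emph{exact} on $x$ if all the nodes occur as values.
\end{definition}

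A computation tree of depth $T$ with two-way branches has cost $T$, whatever its branches test. This covers comparisons, adaptive sampling, and the congruence test by which sFFT-DT validates a location. Constants may depend on $N$ and on the path. A randomized algorithm is a mixture of algorithms. Our bounds are proved against fixed input distributions, so they extend to mixtures by averaging.

Consider a method that obtains a frequency by rounding an approximate node or its argument. Up to a normalization of $O(1)$ steps, it has located $x$ just before the rounding. The same holds in the elementary model if it rounds an approximate index. Our bounds on locating apply to the work done up to that moment, so the method may do anything afterwards. An earlier rounding with $R$ possible outcomes is allowed and multiplies $L$ by $R$.

The model does not include an unrestricted floor function at unit cost, and this is also why $\operatorname{Im}y$ is bounded. Some such exclusion is necessary. With arbitrary constants, a floor function gives constant-time access to a table of any size, in which the finitely many hard signals could be looked up.

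For $M\ge2$, let $\cS(M,K)$ be the law of the signal
\begin{equation}
x[t]=\sum_{j=1}^K z_j^{\,t},\qquad z_j=e(g_j/M),
\end{equation}
where $g_1,\dots,g_K$ are independent and uniform in $\Z_M$. If $M$ divides $N$, this is a $K$-sparse signal of length $N$. The law $\cS(N,K)$ is within total variation $K^2/N$ of unit amplitudes on a uniformly random support of size $K$.

\subsection{Flat Sample Positions}
To a program with sample positions $t_1,\dots,t_m$ we attach $\bm t=(t_0,t_1,\dots,t_m)$, where $t_0=1$.

\begin{definition}
For an integer $Q\ge2$, the vector $\bm t$ is \emph{$Q$-flat modulo $M$} if some $q$ co-prime to $M$ satisfies $\|qt_i/M\|<1/Q$ for all $i$.
\end{definition}

This is a rectification condition in the sense of \cite{BLR}. When it holds, choose integers $\nu_i\equiv qt_i\pmod M$ with $|\nu_i|<M/Q$. Then $\nu_0\ne0$, so $M>Q$. Since $q$ is a unit, under $\cS(M,K)$ we may write
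\begin{equation}\label{eq:rect}
Z_{j,i}:=z_j^{\,t_i}=e(\theta_j\nu_i),
\end{equation}
where the $\theta_j$ are independent and uniform in $M^{-1}\Z/\Z$. Downsampling is a way to violate flatness: the position $M/2$, for instance, is never flat. The next lemma limits how often flatness can fail.

\begin{lemma}\label{lem:flat}
Fix $\bm t$ and $Q$.
\begin{itemize}
\item[(a)] If all prime factors of $M$ exceed $Q^{m+1}$, then $\bm t$ is $Q$-flat modulo $M$.
\item[(b)] For a prime $p$, the vector $\bm t$ is $Q$-flat modulo $p^v$ for all but at most $(m+1)\log Q$ exponents $v\ge1$.
\item[(c)] Let $Y=(\log N)^{1/3}$. There is a random divisor $M\ge2$ of $N$, with law depending only on $N$, such that if $Q^{m+1}<Y$, then flatness modulo $M$ fails with probability at most $(m+1)(\log Q)/Y$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Cut $(\R/\Z)^{m+1}$ into $Q^{m+1}$ half-open boxes of side $1/Q$. Two of the points $q\bm t/M$ with $0\le q\le Q^{m+1}$ share a box. The difference of their indices is co-prime to $M$.

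(b) The function $\Psi(\bm\theta)=\prod_i\max(0,1-Q\|\theta_i\|)$ has non-negative summable Fourier coefficients and mean $Q^{-(m+1)}$. Let $\psi_v$ be the average of $\Psi(q\bm t/p^v)$ over $q\in\Z_{p^v}$. It equals the sum of $\hat\Psi(\bm r)$ over all $\bm r$ with $p^v\mid\bm r\cdot\bm t$. Hence $1=\psi_0\ge\psi_1\ge\cdots\ge Q^{-(m+1)}$. If flatness fails modulo $p^v$, all terms with $p\nmid q$ vanish, so $\psi_v=\psi_{v-1}/p$. This happens at most $(m+1)\log Q$ times.

(c) If $N$ has a prime factor $p\ge Y$, take $M=p$ and use (a). Otherwise $p^k\mid N$ for some prime $p$ and some $k\ge Y$, since else $\log N<Y\cdot Y\log Y<Y^3$. Take $M=p^v$ with $v$ uniform in $\{1,\dots,k\}$ and use (b).
\end{proof}

Let $\cD(N,K)$ be the mixture of the laws $\cS(M,K)$ over the divisor in (c).

\subsection{Analysis of a Single Program}
We need two estimates. The first says that a root cannot change much in size while the coefficients keep their sizes.

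\begin{lemma}\label{lem:root}
For $\tau$ in an interval, let $w(\tau)$ be a continuous root of $\sum_{k=0}^Hc_k(\tau)w^k$, where $c_H=1$. Suppose that $B^{-1}\gamma_k\le|c_k(\tau)|\le B\gamma_k$ for constants $\gamma_k\ge0$ and $B\ge1$. Then $|w(\tau')|\le(HB^2)^{H(H+1)}|w(\tau)|$ for all $\tau,\tau'$.
\end{lemma}
\begin{proof}
At a non-zero root the terms $c_kw^k$ sum to zero. The two largest, with indices $k<k'$, are therefore non-zero and within a factor $H$ of each other in modulus. So $\log|w|$ is within $\log(HB^2)$ of $\log(\gamma_k/\gamma_{k'})/(k'-k)$. The range of $|w|$ is thus a connected subset of the union of $\{0\}$ and at most $H(H+1)/2$ compact intervals in $(0,\infty)$, each of logarithmic length $2\log(HB^2)$.
\end{proof}

For a trigonometric or Laurent polynomial $c$, let $[c]$ be the largest modulus of a coefficient. We use Nazarov's form of Tur\'an's lemma \cite{Nazarov}. It gives an absolute constant $A\ge1$ such that every trigonometric polynomial $c$ on $\R/\Z$ with at most $s$ terms satisfies $[c]\le(A/\mu)^{s-1}\sup_S|c|$ for every set $S$ of measure $\mu>0$.

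\begin{lemma}\label{lem:small}
Let $c(\theta_1,\dots,\theta_K)$ be a trigonometric polynomial in which each variable occurs with at most $s$ frequencies, all of modulus at most $U$. For $0<\beta<1$ and $\bm\theta$ uniform in $(M^{-1}\Z/\Z)^K$,
\[
\Pr\bigl(|c(\bm\theta)|<(\beta/A)^{Ks}[c]\bigr)\le K(\beta+2U/M).
\]
\end{lemma}
\begin{proof}
For $K=1$, Nazarov's inequality shows that the set where $|c|<(\beta/A)^s[c]$ has measure at most $\beta$. It consists of at most $2U$ arcs, since $|c|^2$ has degree at most $2U$. So it contains at most $\beta M+2U$ grid points. In general, substitute the variables one at a time. Each time, apply the case $K=1$ to the coefficient, of a monomial in the remaining variables, that contains the currently largest coefficient.
\end{proof}

\begin{lemma}\label{lem:alg}
For each $K\ge5$ there is a constant $C$ with the following property. Let $0<\delta\le1/2$, and let an algebraic $(K-1)$-program of length at most $T$ read at most $m$ samples, at positions that are $Q$-flat modulo $M$. Suppose that
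\begin{equation}\label{eq:cond}
Q\ge2^{CT}/\delta,\qquad \log(1/\varepsilon)\ge2^{C(m+1)T}\log(1/\delta),
\end{equation}
where $\varepsilon=0$ is allowed. Under $\cS(M,K)$, the probability that some execution has a value within $\varepsilon$ of a node is at most $\delta$.
\end{lemma}
\begin{proof}
Implied constants depend only on $K$.

\emph{Step (i): Eliminating the program.}
Carry out the conjugate of every step alongside it. This removes conjugations, and the inputs become $X_i=\sum_jZ_{j,i}$ and $X_i^*=\sum_jZ_{j,i}^{-1}$ for $1\le i\le m$. Next, store each value as a fraction $u/v$ with $v\ne0$. Root steps survive this change: if $y^d+\sum_{h<d}(u_h/v)y^h=0$, then $vy$ is a root of $w^d+\sum_{h<d}u_hv^{d-1-h}w^h$. Finally, pad each root step with zero roots to degree $K-1$. The new program has length $T'=O(T)$ and no divisions, and it reproduces every execution of the old one.

For arbitrary complex inputs, list the roots at each root step with multiplicity. The executions $\lambda$ are then the leaves of a complete $(K-1)$-ary tree. Fix one value $y=u/v$ of the old program and form
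\begin{equation}
W(w)=\prod_\lambda\prod_{j=1}^K\bigl(w-E(\lambda,j)\bigr)=\sum_{k=0}^Hc_kw^k,\qquad E(\lambda,j)=u_\lambda-z_jv_\lambda .
\end{equation}
Here $H=2^{O(T)}$. Apply the theorem on symmetric polynomials to the root steps, from last to first. It shows that each $c_k$ is a polynomial in the $X_i$, $X_i^*$ and $z_j$, symmetric in the $z_j$. If these arguments have modulus at most $\varrho\ge1$, every value is bounded by a multiple of $\varrho^{2^{T'}}$. Thus $\deg c_k\le D:=H(2^{T'}+1)=2^{O(T)}$. As $z_j=Z_{j,0}$, we may view $c_k$ as a Laurent polynomial in the $Z_{j,i}$. It is invariant under permutations of $j$, and its exponent vectors have $\ell_1$-norm at most $D$.

\emph{Step (ii): Good signals and a torus of small degree.}
Substituting (\ref{eq:rect}) turns $c_k$ into a trigonometric polynomial in $\bm\theta$. Let $\gamma_k$ be the largest modulus of its coefficients. Lemma \ref{lem:small} applies with $s=(2D+1)^{m+1}$ and $U=DM/Q$. Put $\beta=\delta/(4THK)$, and take $C$ so large that $2D/Q\le\beta$. Call a signal \emph{good} if $|z_1-z_2|\ge\beta$ and
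\begin{equation}\label{eq:good}
|c_k|\ge(\beta/A)^{Ks}\gamma_k
\end{equation}
for every $k$ and every choice of the value $y$. The first condition fails with probability at most $\beta+1/M\le2\beta$. So a signal is bad with probability at most $2\beta(THK+1)\le\delta$. Fix a good signal.

The integers $\nu_i$ may be huge, and we now replace them. Let $V\subseteq\R^{m+1}$ be the orthogonal complement of
\[
\{\bm r\in\Z^{m+1}:\ \|\bm r\|_1\le2D,\ \bm r\cdot\bm\nu=0\}.
\]
Then $\bm\nu\in V$. By Cramer's rule and Hadamard's inequality, $V$ has a basis $\bm b_1,\dots,\bm b_\ell$ of integer vectors with entries at most $(2D)^m$ in modulus. Substitute
\[
Z_{j,i}=\prod_{h=1}^\ell\xi_{j,h}^{\,b_{h,i}} .
\]
Each $c_k$ becomes a Laurent polynomial $c_k(\bm\xi)$, invariant under permutations of $j$, with exponents at most $\Delta=D(2D)^m$ in modulus.

Two exponent vectors $\bm r,\bm r'\in\Z^{m+1}$ of $\ell_1$-norm at most $D$ give the same monomial in $\xi_{j,1},\dots,\xi_{j,\ell}$ exactly when $\bm r-\bm r'\perp V$, that is, exactly when $\bm r\cdot\bm\nu=\bm r'\cdot\bm\nu$. So the two substitutions merge the same terms, and $[c_k(\bm\xi)]=\gamma_k$. Writing $\bm\nu=\sum_h\omega_h\bm b_h$, our signal corresponds to the point $\bm\xi^0$ with $\xi^0_{j,h}=e(\theta_j\omega_h)$, for any real representatives $\theta_j$.

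\emph{Step (iii): Paths that permute the nodes.}
For $\sigma\in S_K$ and complex $\tau$, put $\xi_{j,h}(\tau)=(1-\tau)\xi^0_{j,h}+\tau\xi^0_{\sigma(j),h}$. Consider the following polynomials in $\tau$:
\[
\xi_{j,h}(\tau)\quad\text{for all }j,h,\qquad
c_k(\bm\xi(\tau))\prod_{j,h}\xi_{j,h}(\tau)^\Delta\quad\text{for }k<H\text{ with }\gamma_k>0 .
\]
By (\ref{eq:good}) and symmetry, none vanishes at $0$ or $1$. Together they have at most $J=K\ell(1+2H\Delta)$ zeros.

Draw a ray from $0$ in direction $\phi$ and a ray from $1$ in direction $\pi-\phi$. Choose $\phi\in(0,\pi/4)$ so that each ray makes an angle of at least $1/(8J)$ with the direction from its origin to every zero. This is possible because the excluded angles have measure at most $1/2$. For $\tau$ on the ray with origin $o$ and any zero $\zeta$, we then have $|\tau-\zeta|\ge|o-\zeta|/(16J)$. Hence each listed polynomial $P$ satisfies $|P(\tau)|\ge(16J)^{-\deg P}|P(o)|$.

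The two rays meet and form a path from $0$ to $1$, on which $|\tau|\le1$ and $|1-\tau|\le1$. On this path $1/(16J)\le|\xi_{j,h}|\le2$, and therefore
\[
(16J)^{-J}2^{-K\ell\Delta}(\beta/A)^{Ks}\gamma_k\le|c_k(\bm\xi(\tau))|\le s^K(16J)^{K\ell\Delta}\gamma_k .
\]
So the hypothesis of Lemma \ref{lem:root} holds on all these paths, with the same $\gamma_k$ and with $\log B\le2^{O((m+1)T)}\log(1/\delta)$.

\emph{Step (iv): Monodromy.}
This step follows Arnold's argument \cite{Alekseev}. The roots of a monic polynomial with continuous coefficients on an interval can be listed as continuous functions \cite[Ch. II, \S5]{Kato}. Proceeding through the root steps in order, we continue all executions along the path for $\sigma$. At its end the inputs $X_i,X_i^*$ have their initial values. The executions have therefore been rearranged by an automorphism $\mu_\sigma$ of the rooted tree, and $E(\lambda,j)$ has moved continuously to $E(\mu_\sigma\lambda,\sigma(j))$.

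Let $G$ be the finite group generated by the pairs $(\mu_\sigma,\sigma)$. Each path begins and ends with the same polynomial $W$, so the families of polynomials can be concatenated. Lemma \ref{lem:root} gives, at $\bm\xi^0$,
\begin{equation}\label{eq:orbit}
|E(\mu\lambda,\sigma(j))|\le B_1|E(\lambda,j)|\quad\text{for all }(\mu,\sigma)\in G,\qquad B_1=(HB^2)^{H(H+1)} .
\end{equation}

Since $G$ maps onto $S_K$, the simple group $A_K$ is one of its composition factors. The automorphism group of the tree is an iterated wreath product of copies of $S_{K-1}$. The composition factors of its subgroups thus have order at most $(K-1)!<|A_K|$. So $A_K$ is a composition factor of the kernel of $(\mu,\sigma)\mapsto\mu$. This kernel is a subgroup of $S_K$, and hence $(1,\sigma)\in G$ for all $\sigma\in A_K$.

Dividing (\ref{eq:orbit}) by $|v_\lambda|$, we find that in every execution of the original program
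\[
|y-z_{j'}|\le B_1|y-z_j|\qquad\text{for all }j,j'.
\]
If $y$ were within $\varepsilon$ of a node, then $\beta\le|z_1-z_2|\le2B_1\varepsilon$. But $\log(2B_1/\beta)\le2^{O((m+1)T)}\log(1/\delta)$, which contradicts (\ref{eq:cond}) for large $C$.
\end{proof}

\subsection{Computational Complexity}
\subsubsection{Random Supports}
\begin{theorem}\label{thm:random}
Fix $K\ge5$ and $0<\rho\le1$, and let $p$ be the least prime factor of $N$. Suppose that an algebraic $(K-1)$-algorithm with $m$ samples and $L$ paths of length at most $T$ $\varepsilon$-locates a signal from $\cS(N,K)$ with probability at least $\rho$. Then, for a constant $C'=C'(K,\rho)$,
\[
\log p\le C'(m+1)(T+\log 2L)\qquad\text{or}\qquad\log(1/\varepsilon)\le2^{C'(m+1)T}\log 2L .
\]
In particular, an algorithm of cost $T$ that locates with probability at least $\rho$ has $(m+1)T=\Omega(\min\{\log p,\log\log N\})$.
\end{theorem}
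\begin{proof}
Take $\delta=\rho/(2L)$ and $Q=\lceil2^{CT}/\delta\rceil$. If both inequalities fail and $C'$ is large, then (\ref{eq:cond}) holds and every path is flat by Lemma \ref{lem:flat}(a). By Lemma \ref{lem:alg} and a union bound over the paths, the success probability is at most $L\delta<\rho$.
\end{proof}

For prime $N$, paths of bounded length therefore force $L\ge N^{\Omega(1)}$. Even $o(\log N)$ bits of arbitrary advice about the signal do not make the amount of arithmetic bounded. Taking $\varepsilon=0$ shows that exact algorithms with $O(K)$ samples cost $\Omega(\log N)$ at prime lengths.

\subsubsection{Worst-Case Signals of Any Length}
\begin{theorem}\label{thm:worst}
Fix $K\ge5$ and $0<\rho\le1$. If an algebraic $(K-1)$-algorithm with $m$ samples and cost $T$ locates a signal from $\cD(N,K)$ with probability at least $\rho$, then $(m+1)T=\Omega(\log\log N)$. Thus $T=\Omega(\log\log N)$ if $m=O(K)$, and $T=\Omega(\sqrt{\log\log N})$ in all cases.
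\end{theorem}
\begin{proof}
Take $\delta=\rho2^{-T-1}$ and $Q=\lceil2^{CT}/\delta\rceil$. Suppose that $(m+1)T\le c\log\log N$ for a small constant $c$. Then (\ref{eq:cond}) holds with $\varepsilon=2\pi/N$. With $Y=(\log N)^{1/3}$, we also have $Q^{m+1}<Y$ and $2^T(m+1)\log Q<\rho Y/2$. By Lemmas \ref{lem:flat}(c) and \ref{lem:alg}, the success probability is at most $2^T(\delta+(m+1)(\log Q)/Y)<\rho$. The last claim follows because no path reads more than $T$ samples.
\end{proof}

\subsubsection{Exact Algorithms for Power-of-Two Lengths}
An algorithm that computes the nodes themselves, as sFFT-DT does, pays the doubly logarithmic cost once for every five frequencies.

\begin{theorem}\label{thm:sum}
Fix $0<\rho\le1$. Let $N=2^n$ with $n$ large, and let $5\le K\le n^{1/5}$. An algebraic $4$-algorithm that is exact with probability at least $\rho$ on every $K$-sparse signal has cost $\Omega(K\log\log N)$, however many samples it uses.
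\end{theorem}
\begin{proof}
We may assume $T\le n^{1/4}$, since $n^{1/4}\ge K\log n$. Let $k=\lfloor K/5\rfloor$. Choose $v_1,\dots,v_k$ independently and uniformly in $\{1,\dots,n\}$, and add independent signals with laws $\cS(2^{v_i},5)$. All amplitudes are positive, so no node cancels.

Take $\delta=\rho2^{-T-1}$ and $Q=\lceil2^{3CT}/\delta\rceil$, with $C$ the constant of Lemma \ref{lem:alg} for five frequencies. Fix a path. By Lemma \ref{lem:flat}(b), it is flat modulo $2^v$ for all but $O(T^2)\le n^{2/3}$ exponents. The probability that it is flat for none of the $v_i$ is at most $n^{-k/3}$.

Otherwise, condition on all the $v_i$ and on all summands except the first one with a flat exponent. Each sample is a sample of that summand plus a constant. The path becomes a program of length at most $3T$ for that summand. By Lemma \ref{lem:alg} with $\varepsilon=0$, it produces one of its nodes with probability at most $\delta$. Hence $\rho\le2^T(\delta+n^{-k/3})$, and so $T\ge\frac k3\log n-\log(2/\rho)$.
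\end{proof}

The restriction on $K$ loses little, since for $K>n^{1/5}$ the term $K\log\log N$ is already $O(K\log K)$.

\section{Lower Bounds for Elementary Algorithms}\label{sec:elem}
Lemma \ref{lem:root} has no analogue for exponentials. For example, $\exp(\kappa y)$ can change by an arbitrary factor when the constant $\kappa$ is large. We therefore pass to a limit $N\to\infty$ and replace the continuous paths by field automorphisms that preserve orders of magnitude. This shows that the cost is unbounded, but gives no rate.

\subsection{Problem Formulation}
``Definable'' refers to the real field with $\exp$ and with $\sin$ restricted to $[-\pi,\pi]$. This structure is o-minimal \cite{DM}, and all program steps are definable in it. We use two consequences of o-minimality.
\begin{itemize}
\item A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces \cite{Dries}.
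\item A Hausdorff limit of compact sets of dimension less than $d$ from a bounded definable family in $\R^d$ is definable and has dimension less than $d$ \cite{LS}. In particular, it has measure zero.
\end{itemize}

Let ${}^*\R$ be an ultrapower of this structure. For $y,y'\in{}^*\R[i]$, write $y\preceq y'$ if $|y|\le k|y'|$ for an ordinary integer $k$, and $y\asymp y'$ if also $y'\preceq y$. This defines a valuation whose residue map is the standard part $\st$.

Let $R_0\subset{}^*\R$ be definably closed, and let $\alpha\in{}^*\R\setminus R_0$. Let $R_1$ consist of the values $F(\alpha)$ of functions $F$ definable over $R_0$. Both $R_0$ and $R_1$ are real closed, so $C_0=R_0[i]$ and $\Omega=R_1[i]$ are algebraically closed. A property of $\alpha$ that is definable over $R_0$ holds on an open interval around $\alpha$ with ends in $R_0\cup\{\pm\infty\}$. Hence $\partial F(\alpha)=F'(\alpha)$ is a well-defined derivation of $\Omega$. It vanishes on $C_0$, commutes with conjugation, and obeys the usual rules for $\exp$ and $\ln$.

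For a field $C_0\subseteq E\subseteq\Omega$, let $\bar E$ be its algebraic closure in $\Omega$. Let $G(E)$ be the group of automorphisms $\sigma$ of $\bar E$ that fix $E$ and satisfy $\sigma y\asymp y$ for all $y\in\bar E$.

We also use three standard facts about a normal algebraic extension of valued fields \cite[\S3.2, \S5.2]{EP}. All extensions of the valuation are conjugate. An automorphism over the base field that preserves the valuation ring preserves the valuation. Such automorphisms induce every automorphism of the residue extension.

\subsection{Analysis of a Single Program}
The first lemma is a form of l'H\^opital's rule, familiar from Hardy fields.

\begin{lemma}\label{lem:hop}
If $f,\eta\in\Omega$ and $\partial f\preceq\partial\eta$, then $f-c\preceq\eta$ for some $c\in C_0$.
\end{lemma}
\begin{proof}
Replace $\eta$ by its real or imaginary part, whichever has the larger derivative in modulus, and treat the two parts of $f$ separately. Then $f=F(\alpha)$ and $\eta=H(\alpha)$ for real functions $F,H$. On an interval around $\alpha$, definable over $R_0$, both are $C^1$, we have $|F'|\le k|H'|$, and $H$ is monotone and of constant sign. Let $\alpha'$ tend to the end towards which $|H|$ does not increase. Then
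\[
|F(\alpha)-F(\alpha')|\le k|H(\alpha)-H(\alpha')|\le k|\eta| .
\]
So $F(\alpha')$ has a limit $c$, which is definable over $R_0$, and $|f-c|\le k|\eta|$.
\end{proof}

The second lemma is an approximate version of the classical fact that logarithms and exponentials have abelian Galois groups \cite{Khovanskii}.

\begin{lemma}\label{lem:ext}
Let $E$ be closed under $\partial$. Let $y\in\Omega$ satisfy $\partial y\in E$, or $y\ne0$ and $\partial y/y\in E$. Then every $\sigma$ in the commutator subgroup of $G(E)$ extends to an element of $G(E(y))$.
\end{lemma}
\begin{proof}
A derivation of $E$ extends uniquely to $\bar E$, so every $\tau\in G(E)$ commutes with $\partial$. We claim that
\begin{equation}\label{eq:dist}
y-\sigma b\preceq y-b\qquad\text{for all }b\in\bar E .
\end{equation}

Suppose first that $\partial y\in E$. Put $\eta=y-b$ and $I=\{f\in\Omega:f\preceq\eta\}$. Then $\partial\eta\in\bar E$, and for $\tau\in G(E)$,
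\[
\partial(\tau b-b)=\partial\eta-\tau\partial\eta\preceq\partial\eta .
\]
By Lemma \ref{lem:hop}, $\tau b-b\in C_0+I$. Elements of $G(E)$ fix $C_0$ and preserve $I\cap\bar E$. The identity $\tau'\tau b-b=\tau'(\tau b-b)+(\tau'b-b)$ now shows that $\tau\mapsto\tau b-b$ is a homomorphism into the abelian group $\Omega/I$. It is trivial at $\sigma$, which gives (\ref{eq:dist}).

Suppose next that $\partial y/y\in E$. If $b\preceq y-b$, then (\ref{eq:dist}) follows from $\sigma b\asymp b$. Otherwise $\eta=\ln(y/b)$ is infinitesimal, $y-b\asymp b\eta$, and $\partial\eta\in\bar E$. Define $I$ from this $\eta$ as before. Now
\[
\partial\ln(\tau b/b)=\partial\eta-\tau\partial\eta\preceq\partial\eta .
\]
Lemma \ref{lem:hop} and exponentiation give $\tau b/b\in C_0^\times(1+I)$. As before, $\tau\mapsto\tau b/b$ is a homomorphism into the abelian group $\Omega^\times/(1+I)$. Thus $\sigma b-b\preceq b\eta$, and (\ref{eq:dist}) follows.

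Applying (\ref{eq:dist}) also to $\sigma^{-1}$ gives $y-\sigma b\asymp y-b$. If $y\in\bar E$, the choice $b=y$ shows that $\sigma y=y$, and we are done. Otherwise extend $\sigma$ to $\bar E(y)$ by fixing $y$. Every non-zero element of this field is an element of $\bar E$ times integer powers of factors $y-b$, so the extension preserves the valuation. By conjugacy of extensions of a valuation, it has a further extension to the algebraic closure that does the same.
\end{proof}

\begin{lemma}\label{lem:elem}
For all $K\ge5$, $T$ and $\delta>0$ there is $Q$ with the following property. Let an elementary $(K-1)$-program of length at most $T$ have positions that are $Q$-flat modulo $M$. Under $\cS(M,K)$, the probability that some execution has a value within $1/Q$ of a node is at most $\delta$.
\end{lemma}
\begin{proof}
Suppose that there is a counterexample for every $Q$. We pass to subsequences freely. The programs may be assumed to differ only in their sample positions and in the real vector $\bm\kappa$ that lists their constants.

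\emph{Step (i): The limiting torus.}
By diagonalization, for each $\bm r\in\Z^{m+1}$ the equation $\bm r\cdot\bm\nu=0$ is eventually true or eventually false. Let $\Lambda$ be the group of those $\bm r$ for which it is eventually true. The quotient $\Z^{m+1}/\Lambda$ is torsion-free. So the equations $\bm Z^{\bm r}=1$, $\bm r\in\Lambda$, cut out a compact torus with coordinates $\xi_1,\dots,\xi_\ell$, in which each $Z_i$ is a monomial. The monomial $Z_0$ is not constant because $\nu_0\ne0$.

Since $\Lambda$ is finitely generated, the points $(e(\theta\nu_i))_i$ eventually lie in this torus. For $\bm r\notin\Lambda$ we eventually have $0<|\bm r\cdot\bm\nu|<M$, so $\bm Z^{\bm r}$ has mean zero. By Weyl's criterion, the law of the signal, viewed as a point $(\xi_{j,h})$ of the $K$th power of the torus, tends to Haar measure. We may assume that the sets of successful signals converge in the Hausdorff metric. Their limit $S$ has Haar measure at least $\delta$.

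\emph{Step (ii): Symmetric coordinates.}
Write $\xi_{j,h}=(1+ir_{j,h})/(1-ir_{j,h})$ with $r_{j,h}$ real, and put $r_j=r_{j,1}$. Define a number $\alpha$ and real polynomials $F,P_2,\dots,P_\ell$ by
\[
\prod_{j=1}^K(X-r_j)=F(X)-\alpha,\quad F(0)=0,\qquad P_h(r_j)=r_{j,h},\quad\deg P_h<K .
\]
Let $\bm u\in\R^{K\ell-1}$ list the free coefficients of these polynomials. Let $U$ be the set where all $r_{j,h}$ are finite, the $r_j$ are distinct, the $z_j$ are distinct, and $F$ has $K-1$ distinct critical values. It is open and has full measure. On $U$, the map $\bm\xi\mapsto(\alpha,\bm u)$ is a local diffeomorphism.

\emph{Step (iii): A generic successful signal.}
There are countably many functions $\varphi(\bm\kappa,\bm u)$ definable without parameters. For each $\varphi$ and each integer $k\ge1$, take the closure of the part of the graph $\{(\alpha,\bm u):\alpha=\varphi(\bm\kappa,\bm u)\}$ in $[-k,k]^{K\ell}$. Along a subsequence, each of these sequences of sets is eventually empty or converges to a null set. Choose a point of $S\cap U$ whose coordinates $(\alpha,\bm u)$ avoid all the limits. Choose successful signals converging to it, each with a successful execution.

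A non-principal ultrafilter turns these sequences into one signal and one execution over ${}^*\R$. Some value $y$ of this execution is infinitely close to some node $z_j$. Let $R_0$ be the definable closure of $\bm\kappa$ and $\bm u$. By our choice of the point, no element of $R_0$ is infinitely close to $\alpha$. Form $C_0$, $\Omega$ and $\partial$ as above.

\emph{Step (iv): Symmetries of the samples.}
Put $E_0=C_0(\alpha)$. For each $i$, the numbers $Z_{j,i}$ are the values at $r_j$ of one rational function over $C_0$. The samples are symmetric in the $r_j$, so they lie in $E_0$. Also, $G(E_0)$ permutes the $z_j$ as it permutes the $r_j$.

The residue field $k_0$ of $C_0$ is algebraically closed and does not contain $\st\alpha$. Hence $\st\alpha$ is transcendental over $k_0$, and $E_0$ has residue field $k_0(\st\alpha)$. The polynomial $\st F$ has $K-1$ distinct critical values. Therefore $\st F(X)-\st\alpha$ has Galois group $S_K$ over $k_0(\st\alpha)$, this group being transitive and generated by transpositions \cite[\S4.4]{Serre}. Its roots $\st r_j$ are distinct. Lifting residue automorphisms shows that $G(E_0)$ induces all of $S_K$ on the $r_j$.

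\emph{Step (v): Running the program.}
Adjoin the values of the execution and their conjugates to $E_0$, one at a time. Each lies in $\Omega$, and each resulting field $E$ is closed under $\partial$. We claim that the image of $G(E)$ in $S_K$ always contains $A_K$. Loads and arithmetic do not enlarge the field. Adjoining a root replaces $G(E)$ by a subgroup of index less than $K$, and $A_K$ has no proper subgroup of such index. For an exponential or a logarithm, use Lemma \ref{lem:ext} and the fact that $A_K$ is its own commutator subgroup.

The group of the final field thus contains some $\sigma$ that fixes $y$ and sends $z_j$ to $z_{j'}$, where $j'\ne j$. Then $y-z_{j'}\asymp y-z_j$ is infinitesimal. Hence $\st z_j=\st z_{j'}$, contrary to the definition of $U$.
\end{proof}

\subsection{Computational Complexity}
\begin{theorem}\label{thm:elem}
For all $K\ge5$, $T$ and $\rho>0$ there is $N_0$ such that every elementary $(K-1)$-algorithm of cost $T$ locates with probability less than $\rho$
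\begin{itemize}
\item[(a)] on $\cD(N,K)$, for every $N>N_0$;
\item[(b)] on $\cS(N,K)$, whenever all prime factors of $N$ exceed $N_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $Q$ from Lemma \ref{lem:elem} with $\delta=\rho2^{-T-1}$. For large $N_0$ we have $2\pi/N\le1/Q$. By parts (c) and (a) of Lemma \ref{lem:flat}, respectively, each path fails to be flat with probability less than $\delta$. Summing over the paths bounds the success probability by less than $2^T\cdot2\delta=\rho$.
\end{proof}

\section{Matching Algorithms by Downsampling}\label{sec:upper}
The algorithms in this section branch only on comparisons. They rely on syndrome decoding \cite{Massey}. Suppose that $y_l=\sum_jc_jw_j^l$ has at most $K$ terms, with distinct $w_j$ and non-zero $c_j$. From $y_0,\dots,y_{2K-1}$ one obtains the \emph{locator} $\prod_j(Z-w_j)$ in $O(K^2)$ operations. Once the $w_j$ are known, a Vandermonde system gives the $c_j$ at the same cost. A node $z$ gives its frequency as $N\ln z/(2\pi i)$ modulo $N$.

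\subsection{Algorithms for Fixed Sparsity}
\begin{theorem}\label{thm:upper}
The following hold for $K$-sparse signals with arbitrary amplitudes, with constants depending only on $K$.
\begin{itemize}
\item[(a)] If $K\le a$, there is an exact algebraic $a$-algorithm with $2K$ samples and cost $O(1)$.
\item[(b)] All nodes can be approximated within $1/N$ from $2K$ samples by $O(\log\log N)$ arithmetic operations and comparisons.
\item[(c)] If $d\ge2$ divides $N$ and the frequencies are distinct modulo $d$, then $4K$ samples and $O(\log d)$ arithmetic operations and comparisons give all nodes exactly.
\item[(d)] If $N=2^n$, there is an exact algebraic $2$-algorithm of cost $O(\log\log N)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $P$ be the locator of $x[0],\dots,x[2K-1]$.

(a) Solve $P$ by root steps and division by linear factors. For $a=4$ this is the decoder of \cite{Hsieh}.

(b) Apply Renegar's algorithm \cite{Renegar} to $P$. In fixed degree, it approximates all roots, given that they lie in the unit disc, within $\varepsilon$ in $O(\log\log\frac1\varepsilon)$ operations.

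(c) Read $x[lN/d+s]$ for $0\le l<2K$ and $s\in\{0,1\}$. Both sequences have $w_j=e(f_j/d)$, and their coefficients are $\hat x[f_j]e(sf_j/N)$. Approximate the $w_j$ as in (b), and identify each among the $d$th roots of unity by binary search. Solve the two Vandermonde systems. The quotients of their solutions are the nodes.

(d) Let $k=\deg P$. For any $t$, the coefficients $R_h$ of $Z^t\bmod P$ solve the invertible Hankel system $\sum_{h<k}R_hx[h+l]=x[t+l]$, $0\le l<k$. So this remainder costs $O(1)$. Let $P_1$ be a factor of $P$ of degree at least two. Modulo $P_1$, the power $Z^{2^v}$ is non-constant for $v=0$ and constant for $v=n$. Binary search finds $v$ such that $Z^{2^v}$ is non-constant and its square is a constant $\gamma$. Then $\gcd(P_1,Z^{2^v}-\sqrt\gamma)$ is a non-trivial proper factor of $P_1$. Fewer than $K$ such splittings factor $P$ completely.
\end{proof}

Part (a) and Theorem \ref{thm:elem}(a) show that, for $a\ge4$, $a$-algorithms have worst-case cost independent of $N$ exactly when $K\le a$. Part (b) matches Theorem \ref{thm:worst} for $O(K)$ samples. Random frequencies are distinct modulo $d$ with probability at least $1-K^2/d$, so (b) and (c) with $d=p\ge2K^2$ match Theorem \ref{thm:random} for $\rho\le1/2$. Part (d) matches the dependence on $N$ in Theorem \ref{thm:sum}.

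\subsection{The Lengths That Admit a Cost Independent of $N$}
\begin{theorem}\label{thm:char}
Let $K\ge5$, and let $\mathcal N$ be an infinite set of lengths. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\delta>0$ there is $T$ such that, for each $N\in\mathcal N$, some elementary $(K-1)$-algorithm of cost $T$ locates a signal from $\cS(N,K)$ with probability at least $1-\delta$.
\item[(b)] For every $B$ there is $B'$ such that all but finitely many $N\in\mathcal N$ have a divisor in $[B,B']$.
\end{itemize}
When they hold, the downsampling algorithm of Theorem \ref{thm:upper}(c) achieves (a) and finds all the nodes exactly.
\end{theorem}
\begin{proof}
Assume (b). Take $B=K^2/\delta$ and apply Theorem \ref{thm:upper}(c) with a divisor in $[B,B']$. For the finitely many exceptional lengths, use $d=N$.

Now assume that (b) fails for some $B\ge2$. For arbitrarily large $B'$, there is $N\in\mathcal N$ with $N>B'$ and no divisor in $[B,B']$. Let $d$ be the product, with multiplicity, of the prime factors of $N$ that are at most $B'/B$. Multiplying them in one at a time cannot jump over $[B,B']$, so $d<B$. Then $M=N/d$ is greater than one and all its prime factors exceed $B'/B$.

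With probability $d^{-K}>B^{-K}$, all $K$ frequencies are multiples of $d$. Conditioned on this event, the signal has law $\cS(M,K)$. Fix any $T$. For large $B'$, Lemmas \ref{lem:flat}(a) and \ref{lem:elem}, summed over the paths, show that an algorithm of cost $T$ fails on this law with probability at least $1/2$. So (a) fails for $\delta=B^{-K}/2$.
\end{proof}

\subsection{Perfect Recovery in $O(K\log K)$ Operations}
For power-of-two lengths, the dependence on $K$ can also be brought down to $K\log K$. We use the parameters of Ghazi {\em et al.} \cite{Ghazi} on two shifted, downsampled copies of the signal. Roots are then needed only to accuracy $K^{-O(1)}$, and the quotient of the two copies supplies the rest of each frequency, as in \cite{Hsieh}.

\begin{theorem}\label{thm:ideal}
Let $N=2^n$ and $4\le K\le N$. Let the support be formed by $K$ independent uniform draws, with arbitrary amplitudes. With probability at least $1-1/K$, all frequencies and amplitudes can be computed exactly from $O(K)$ samples in $O(K\log K)$ elementary operations and comparisons. The constants are absolute.
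\end{theorem}
\begin{proof}
Let $M$ be the smaller of $N$ and the least power of two that is at least $K^3$. Let $B$ be the power of two in $[K/\log K,2K/\log K)$, so that $B\mid M$, and let $r=\lceil6\log K\rceil$. Distinct frequencies are distinct modulo $M$, except with probability $1/(2K)$. By Chernoff's bound, every class modulo $B$ holds at most $r$ frequencies, except with probability $B2^{-r}\le1/(2K)$.

Read $x[kN/B+lN/M+s]$ for $0\le k<B$, $0\le l<2r$ and $s\in\{0,1\}$. These are $4rB=O(K)$ samples. Applying $4r$ FFTs in the index $k$ costs $O(K\log K)$ and gives, for each class $b$,
\[
y_{b,l,s}=\sum_{f\equiv b\ (\mathrm{mod}\ B)}\hat x[f]\,e(sf/N)\,e(f/M)^l .
\]
In each class, compute the locator for $s=0$. Pan's algorithm \cite{Pan} approximates its roots within $1/M$ in $r(\log r+\log\log M)^{O(1)}$ operations, which is $O(r^2)$. Binary search identifies each root exactly in $O(\log K)$ comparisons. The two Vandermonde systems then give $\hat x[f]$ and $\hat x[f]e(f/N)$. The total cost is $O(K\log K+Br^2)=O(K\log K)$.
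\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined when a closed-form sparse Fourier transform can have a cost independent of the signal length. Four frequencies can always be found at bounded cost. Five cannot in the worst case. On random supports they can, at every confidence level, exactly when the length permits downsampling. For algebraic algorithms with $O(K)$ samples and fixed $K\ge5$, the worst-case cost is $\Theta(\log\log N)$.

Three quantitative questions remain open. With unlimited samples, Theorem \ref{thm:worst} leaves a gap between $\sqrt{\log\log N}$ and $\log\log N$. The factor $K$ in Theorem \ref{thm:sum} is proved only for exact algorithms. Theorem \ref{thm:elem} gives no rate. We also make no claim about word-RAM algorithms that round to $N^{\Omega(1)}$ values before they have located any frequency.

\begin{thebibliography}{99}
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi, and E. Price, ``Nearly optimal sparse Fourier transform,'' in \emph{Proc. STOC}, 2012. arXiv:1201.2501.
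\bibitem{Ghazi} B. Ghazi, H. Hassanieh, P. Indyk, D. Katabi, E. Price, and L. Shi, ``Sample-optimal average-case sparse Fourier transform in two dimensions,'' in \emph{Proc. Allerton}, 2013. arXiv:1303.1209.
\bibitem{Plonka} G. Plonka and K. Wannenwetsch, ``A deterministic sparse FFT algorithm for vectors with small support,'' arXiv:1504.02214, 2015.
\bibitem{FFAST} S. Pawar and K. Ramchandran, ``Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity,'' arXiv:1305.0870, 2013.
\bibitem{Hsieh} S.-H. Hsieh, C.-S. Lu, and S.-C. Pei, ``Sparse fast Fourier transform for exactly and generally $K$-sparse signals by downsampling and sparse recovery,'' arXiv:1407.8315, 2014.
\bibitem{Bringmann} K. Bringmann, M. Kapralov, M. Makarov, V. Nakos, A. Yagudin, and A. Zandieh, ``Traversing the FFT computation tree for dimension-independent sparse Fourier transforms,'' arXiv:2107.07347, 2021.
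\bibitem{OpenAI} OpenAI, ``An explicit power saving for the exact discrete Fourier transform,'' preprint, github.com/openai/math, 2026.
\bibitem{Renegar} J. Renegar, ``On the worst-case arithmetic complexity of approximating zeros of polynomials,'' \emph{J. Complexity}, vol. 3, pp. 90--113, 1987.
\bibitem{Alekseev} V. B. Alekseev, \emph{Abel's Theorem in Problems and Solutions: Based on the Lectures of Professor V. I. Arnold}. Kluwer, 2004.
\bibitem{Khovanskii} A. Khovanskii, \emph{Topological Galois Theory}. Springer, 2014.
\bibitem{BLR} Y. F. Bilu, V. F. Lev, and I. Z. Ruzsa, ``Rectification principles in additive number theory,'' \emph{Discrete Comput. Geom.}, vol. 19, pp. 343--353, 1998.
\bibitem{Nazarov} F. L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{St. Petersburg Math. J.}, vol. 5, pp. 663--717, 1994.
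\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, pp. 19--56, 1994.
\bibitem{Dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{LS} J.-M. Lion and P. Speissegger, ``A geometric proof of the definability of Hausdorff limits,'' \emph{Selecta Math.}, vol. 10, pp. 377--390, 2004.
\bibitem{EP} A. J. Engler and A. Prestel, \emph{Valued Fields}. Springer, 2005.
\bibitem{Serre} J.-P. Serre, \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.
\bibitem{Massey} J. L. Massey, ``Shift-register synthesis and BCH decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, pp. 122--127, 1969.
\bibitem{Pan} V. Y. Pan, ``Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding,'' \emph{J. Symbolic Comput.}, vol. 33, pp. 701--733, 2002.
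\end{thebibliography}
\end{document}
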